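# A SHORT CONVERGENCE PROOF FOR GLODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** GLODS, due to Custódio and Madeira, is a derivative-free method that runs several directional direct searches and merges those that come close. Its convergence theorem has two parts. On a compact feasible region, using either integer lattices or sufficient decrease with an objective bounded below, the method generates a convergent refining subsequence. The limit is Clarke critical if the objective is Lipschitz continuous near it, the hypertangent cone is nonempty, and the refining directions are dense in the tangent cone. We give a simpler, self-contained proof. The first part follows by splitting the stored points into chains of decreasing function value, and the second from one estimate for an auxiliary Lipschitz function. Like the original proof, the second part requires that an unsuccessful poll overlook no point improving its center. The original pseudocode can violate this requirement by skipping repeated points, and we show by an example that it cannot be dropped.

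**Key words.** Direct-search methods, multistart strategies, refining subsequences, nonsmooth calculus.

**AMS subject classifications.** 90C56, 90C26, 90C30.

## 1. Introduction

We are concerned with the problem

$$\begin{aligned}\min\quad & f(x)\\ \text{s.t.}\quad & x\in\Omega\subset\mathbb R^n,\end{aligned}$$

where $\Omega$ is compact and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is known only through its values. The GLODS method (Global and Local Optimization using Direct Search) of Custódio and Madeira [7] keeps a list of feasible points, polls around the active ones, and deactivates a point when a better one appears nearby. Their main result is the existence of a convergent refining subsequence [7, Theorem 3.5], together with the stationarity of its limit under Lipschitz and density hypotheses [7, Theorems 3.11 and 3.12].

The original proof first obtains $\liminf\alpha_k=0$ for the step sizes, in one theorem for integer lattices and in another for sufficient decrease. The former takes the lattice structure from [1, 2]. The latter distinguishes three types of iterations, estimates the measure of the unexplored region, and then passes from decreases at varying active points to a decrease of the objective. The extraction of a refining subsequence is referred to [5]. A multiobjective version of the algorithm is analyzed in [8], but we know of no later proof of the single-objective theorem.

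Our proof counts stored points instead of iterations. Each stored point either starts a new search or deactivates an earlier point, and no point is deactivated twice. The list is therefore a disjoint union of chains along which $f$ decreases. Without a refining subsequence there would be finitely many chains, each finite, which is impossible. This argument covers both globalization strategies, treats successful and merging iterations alike, and gives the refining subsequence directly. All the stationarity statements then follow together, once the Clarke–Jahn derivative is extended to a Lipschitz function on $\mathbb R^n$.

Several ingredients are known. The lattice argument goes back to Torczon [12] (see also [1]), and for sufficient decrease we refer to Kolda, Lewis, and Torczon [10]. Refining subsequences and directions, and the estimate along them, are due to Audet and Dennis [1, 2]. Lipschitz dependence of a generalized derivative on the direction is an argument of Clarke [4]. Packing arguments occur in [7] and [3]. Ours needs only the fixed initial radius.

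The closest relatives of our chains are the linked sequences of Liuzzi, Lucidi, and Rinaldi [11]. They are also used in [6], where step sizes are bounded, as here, by tracing them back to unsuccessful iterations. A linked sequence joins a point to the one that *generated* it, so these sequences can branch. We join a point to one that it *deactivates*, which excludes branching.

Section 2 recalls the algorithm, and Section 3 contains the whole proof. Section 4 shows that stationarity can fail without a property of the poll step that the proof in [7] takes for granted (Assumption 3.3 below). Section 5 concludes.

## 2. The GLODS algorithm

The list consists of *entries* $(y;\alpha_y;r_y;i_y)$, each formed by a point, a step size, a comparison radius, and a status, which is active or inactive. We denote an entry by its point. Entries are never removed, and an inactive entry never becomes active.

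The function $\bar\rho$ is either identically zero or a *forcing function*, that is, a continuous nondecreasing map of $(0,+\infty)$ into itself with $\bar\rho(t)/t\to0$ as $t\downarrow0$. A point $x$ is *comparable* with an entry $y$ if $\|x-y\|\le r_y$. In that case we say that

$$x \text{ improves } y \ \text{ if }\ f(x)<f(y)-\bar\rho(\alpha_y),\qquad y\text{ blocks } x\ \text{ if }\ f(y)\le f(x)-\bar\rho(\alpha_y).$$

**Algorithm 2.1 (GLODS).**

*Initialization.* Fix a family $\mathcal D$ of positive spanning sets whose vectors satisfy $0<d_{\min}\le\|d\|\le d_{\max}$. Fix $r_0\ge d_{\max}\alpha_0>0$, $0<\beta_1\le\beta_2<1$, and $\gamma\ge1$. The list starts empty.

*For $k=0,1,2,\dots$*

1. **Search step.** Submit the points of a finite set $A_k\subset\Omega$, one at a time, to Algorithm 2.2. The set $A_0$ must contain a point where $f$ is finite. If $k>0$ and the list now has a new active entry, the iteration is *successful* and Step 2 is omitted.
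2. **Poll step.** Choose an active entry $(x_k;\alpha_k;r_k;i_k)$, called the *poll center*, and a set $D_k\in\mathcal D$. Submit the feasible points $x_k+\alpha_kd$, $d\in D_k$, to Algorithm 2.2. The poll may stop early once a point has been stored. The iteration is *successful* if the poll leaves a new active entry, *unsuccessful* if the poll stores nothing, and *merging* otherwise.
3. **Update.** After a successful iteration, each new active entry with parameters $(\alpha,r)$ receives a step size $\alpha'\in[\alpha,\gamma\alpha]$ and the radius $\max\{r,d_{\max}\alpha'\}$. After an unsuccessful iteration, the poll center receives a step size in $[\beta_1\alpha_k,\beta_2\alpha_k]$.

The submitted points are called *trial points*. All of them are feasible.

**Algorithm 2.2 (Processing a trial point $x$).** Discard $x$ if $f(x)=+\infty$ or if none of the following cases applies.

- **(a)** If $x$ is comparable with no entry, store it as active, with parameters $(\alpha_0,r_0)$.
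- **(b)** If $x$ improves some active entries, deactivate them and store $x$. It is active exactly when no entry blocks it.
- **(c)** If $\bar\rho\equiv0$, $x$ improves some entry but no active one, and no entry blocks $x$, store it as active.

In (b) and (c), a poll point $x_k+\alpha_kd$ receives the parameters $(\alpha_k,\alpha_k\|d\|)$. A search point copies the parameters of an entry of largest step size among those it improves.

The pseudocode in [7] also skips every trial point that coincides with a stored one. We allow each such *repeated* point to be either skipped or processed, so that both readings of the method are covered. If repeated points are processed, several entries may share a point.

## 3. Convergence analysis

We first check that a poll center is always available.

**Proposition 3.1.** *Once the list is nonempty, it always contains an active entry that minimizes $f$ over the list.*

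*Proof.* The first entry is active. Let $z$ be an active minimizer, and suppose that $x$ is stored next. If $f(x)\ge f(z)$, then $z$ stays active. If $f(x)<f(z)$, then nothing blocks $x$, so $x$ is an active minimizer. Statuses change only when a point is stored. ∎

### 3.1. Splitting the list into chains

**Assumption 3.1.** *$\Omega$ is compact.*

**Assumption 3.2.** *One of the following holds.*

- **(S)** Sufficient decrease. *$\bar\rho$ is a forcing function, and $f$ is bounded below on $\Omega$.*
- **(L)** Integer lattices. *$\bar\rho\equiv0$, and there are a rational $\tau>1$ and a nonsingular matrix $G$ with two properties. Every update multiplies a step size by an integer power of $\tau$. Every trial point outside $A_0$ equals $y+\alpha Gz$, where $y$ is an earlier trial point, $z\in\mathbb Z^n$, and $\alpha$ is a step size held at some time by an entry.*

Condition (S) is among the hypotheses of [7, Theorem 3.3]. Condition (L) follows from those of [7, Theorem 3.2]. There, Assumption 3.5 prescribes the updates, Assumption 3.3 or 3.4 puts the directions in $G\mathbb Z^n$, and Assumption 3.6 gives the search points the stated form.

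**Definition 3.2.** *A refining subsequence is an infinite subsequence $\{x_k\}_{k\in K}$ of poll centers of unsuccessful iterations with $\lim_{k\in K}\alpha_k=0$.*

The next result contains Theorems 3.2, 3.3, and 3.5 of [7]. It holds however repeated points are handled.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, Algorithm 2.1 generates a refining subsequence converging to a point of $\Omega$.*

*Proof.* Put
$$a=\inf\big(\{\alpha_0\}\cup\{\beta_1\alpha_k: k\text{ unsuccessful}\}\big).$$
If $a=0$, there is a refining subsequence, and compactness provides a convergent one. Suppose that $a>0$. A new entry receives $\alpha_0$ or copies an existing step size, and only unsuccessful iterations reduce step sizes. Hence every step size is always at least $a$.

Call an entry stored by (a) or (c) a *seed*. Link each entry stored by (b) to one of the entries that it deactivates. Links lead to older entries, and no entry is deactivated twice. Thus the entries of the whole run form disjoint chains, each starting at a seed. Along a chain, $f$ drops by more than $\bar\rho(a)$ at every link. We claim that there are finitely many seeds and that every chain is finite.

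Under (S), all seeds come from (a). They receive the radius $r_0$, and radii never decrease, so the seeds are more than $r_0$ apart. Since $\Omega$ is bounded, there are finitely many of them. Every chain is finite because $\bar\rho(a)>0$ and $f$ is bounded below.

Under (L), a trial point $x=y+\alpha Gz$ with $z\neq0$ satisfies
$$a\le\alpha\le\alpha\|z\|=\|G^{-1}(x-y)\|\le\|G^{-1}\|\operatorname{diam}\Omega .$$
The corresponding ratios $\alpha/\alpha_0$ are integer powers of $\tau$, so they take finitely many rational values. Let $N$ be a common denominator. By induction, all trial points lie in the finite set
$$\Omega\cap\Big(A_0+\frac{\alpha_0}{N}G\,\mathbb Z^n\Big).$$
The seeds occupy distinct points, because a stored copy of $x$ is comparable with $x$ and blocks it. The entries of one chain also occupy distinct points, because their values differ. This proves the claim.

So only finitely many entries are ever stored, and from some iteration on all iterations are unsuccessful. One entry is then the poll center infinitely often. Its step size is multiplied by at most $\beta_2<1$ each time and eventually falls below $a$, a contradiction. ∎

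### 3.2. Refining directions and generalized derivatives

We use the same notions of stationarity as [7], which come from [2, 4, 9].

**Definition 3.4.** *A refining direction for $x_*$ is a limit $d=\lim_{k\in K}d_k/\|d_k\|$, where $\{x_k\}_{k\in K}$ is a refining subsequence converging to $x_*$, $d_k\in D_k$, and $x_k+\alpha_kd_k\in\Omega$. The refining directions are dense in a cone if every unit vector of the cone is a limit of refining directions.*

**Definition 3.5.** *Let $x\in\Omega$. A vector $v$ belongs to the hypertangent cone $T^H_\Omega(x)$ if $y+tw\in\Omega$ for all $y\in\Omega$ near $x$, all $w$ near $v$, and all small $t>0$. It belongs to the Clarke tangent cone $T^{Cl}_\Omega(x)$ if, whenever $y_j\to x$ in $\Omega$ and $t_j\downarrow0$, there are $w_j\to v$ with $y_j+t_jw_j\in\Omega$.*

For $f$ Lipschitz continuous near $x$, the Clarke–Jahn derivative along $v\in T^H_\Omega(x)$ is
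$$f^\circ(x;v)=\limsup_{\substack{y\to x,\ y\in\Omega\\ t\downarrow0,\ y+tv\in\Omega}}\frac{f(y+tv)-f(y)}{t}.\tag{3.1}$$
For the other vectors of $T^{Cl}_\Omega(x)$, it is defined by
$$f^\circ(x;v)=\lim_{w\to v,\ w\in T^H_\Omega(x)}f^\circ(x;w).\tag{3.2}$$
This definition presupposes $T^H_\Omega(x)\ne\emptyset$, in which case $T^{Cl}_\Omega(x)$ is the closure of $T^H_\Omega(x)$ [4, Section 2.4]. We read the nonemptiness hypothesis of [7, Theorem 3.12] in this sense. It is printed there for the Clarke cone, which always contains $0$.

A function that is Lipschitz continuous near $x$ is *strictly differentiable* at $x$ if, for some vector $\nabla f(x)$ and every $v$, the quotient $(f(y+tv)-f(y))/t$ tends to $\nabla f(x)^\top v$ as $y\to x$ and $t\downarrow0$. Equivalently, its generalized gradient at $x$ is a singleton [4, Proposition 2.2.4].

The point $x$ is *Clarke critical* if $f^\circ(x;v)\ge0$ for all $v\in T^{Cl}_\Omega(x)$. For strictly differentiable $f$, it is *Clarke-KKT critical* if $\nabla f(x)^\top v\ge0$ for all such $v$.

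### 3.3. Stationarity results

The last step of the proof of [7, Theorem 3.11] uses the fact that the poll points of an unsuccessful iteration were compared with the poll center. We need only the following consequence.

**Assumption 3.3.** *At an unsuccessful iteration, no poll point that improves the poll center is skipped.*

This is automatic if repeated poll points are processed. It is also automatic if they are skipped but the poll center is always an active entry of least value, since by Proposition 3.1 no stored point then improves the center. Section 4 shows that the assumption cannot be omitted.

**Lemma 3.6.** *Under Assumption 3.3, if iteration $k$ is unsuccessful, $d\in D_k$, and $x_k+\alpha_kd\in\Omega$, then*
$$f(x_k+\alpha_kd)\ge f(x_k)-\bar\rho(\alpha_k).$$

*Proof.* Entries from the initial search start with the parameters $(\alpha_0,r_0)$. Any other poll center has passed through Step 3 as a new active entry. In both cases $r\ge d_{\max}\alpha$ held at that time, and later updates preserve this inequality. So every poll point is comparable with the center. If one of them improved the center, rule (b) would store it, and the iteration would not be unsuccessful. ∎

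The next result contains Theorem 3.11, Corollary 3.1, and Theorem 3.12 of [7]. Theorem 3.3 supplies a point $x_*$ to which it can be applied.

**Theorem 3.7.** *Let Assumption 3.3 hold, let $x_*\in\Omega$ be the limit of a refining subsequence, and let $f$ be Lipschitz continuous near $x_*$.*

1. *Every refining direction $d\in T^H_\Omega(x_*)$ for $x_*$ satisfies $f^\circ(x_*;d)\ge0$.*
2. *If $T^H_\Omega(x_*)\neq\emptyset$ and the refining directions for $x_*$ are dense in $T^{Cl}_\Omega(x_*)$, then $x_*$ is Clarke critical.*
3. *If $f$ is strictly differentiable at $x_*$, every refining direction $d$ for $x_*$ satisfies $\nabla f(x_*)^\top d\ge0$. If these directions are also dense in $T^{Cl}_\Omega(x_*)$, then $x_*$ is Clarke-KKT critical.*

*Proof.* Let $\nu$ be a Lipschitz constant of $f$ near $x_*$. Drop the condition $y+tv\in\Omega$ from (3.1), and define for every $v\in\mathbb R^n$
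$$q(v)=\limsup_{y\to x_*,\ y\in\Omega,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t}.$$
We have $q(0)=0$, and the quotients for $v$ and $w$ eventually differ by at most $\nu\|v-w\|$. So $q$ is finite and continuous. Rescaling $t$ shows that it is positively homogeneous.

For hypertangent $v$ the dropped condition holds automatically, so $q(v)=f^\circ(x_*;v)$. By continuity, the limit (3.2) exists and also equals $q(v)$. Under strict differentiability, $q(v)=\nabla f(x_*)^\top v$ for all $v$. Since $\{v:q(v)\ge0\}$ is a closed cone, all three statements follow once it contains every refining direction.

Let $d=\lim_{k\in K}d_k/\|d_k\|$ be such a direction, and put $t_k=\alpha_k\|d_k\|$, which tends to $0$. For large $k\in K$, Lipschitz continuity and Lemma 3.6 give
$$\frac{f(x_k+t_kd)-f(x_k)}{t_k}\ \ge\ -\frac{\bar\rho(\alpha_k)}{d_{\min}\,\alpha_k}-\nu\,\Big\|d-\frac{d_k}{\|d_k\|}\Big\|.$$
The right-hand side tends to $0$, and $x_k\to x_*$ within $\Omega$. Hence $q(d)\ge0$. ∎

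## 4. Skipping repeated points

This section is not needed for the proofs above. It shows that Theorems 3.11 and 3.12 of [7] can fail if the pseudocode is followed literally and the poll center is chosen freely.

**Proposition 4.1.** *There is a run of Algorithm 2.1 for $f(x)=x$ on $\Omega=[-1,8]$ that satisfies Assumptions 3.1 and 3.2, skips all repeated points, and has the following property. Every refining subsequence converges to the noncritical point $0$, for which both $1$ and $-1$ are refining directions.*

*Proof.* Take $\bar\rho\equiv0$, $\alpha_0=d_{\min}=\gamma=1$, $r_0=d_{\max}=5$, and $\beta_1=\beta_2=1/2$. Let $A_0=\{7\}$ and $A_k=\emptyset$ for $k>0$. Polling is complete and uses the three sets below, each in the order written. The lattice requirements, including those of [7], hold with $G=1$ and $\tau=2$.

Suppose that $7\alpha$ is the smallest stored point and the only active one, with step size $\alpha\le1$ and radius at least $5\alpha$. This holds with $\alpha=1$ after the initial search. Perform three polls.

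1. Poll at $7\alpha$ with $\{1,-1,-3\}$. The point $8\alpha$ is not stored. The point $6\alpha$ deactivates the center and is stored as active, with radius $\alpha$. The point $4\alpha$ is not comparable with $6\alpha$, but it improves $7\alpha$, so rule (c) stores it as active. Step 3 raises both new radii to $5\alpha$.
2. Poll at $6\alpha$ with $\{1,-2\}$. The poll points $7\alpha$ and $4\alpha$ are repeated and are skipped. The iteration is unsuccessful, and the step size of the center becomes $\alpha/2$.
3. Poll at $6\alpha$ with $\{1,-5\}$. The point $13\alpha/2$ is not stored. The point $7\alpha/2$ deactivates both $6\alpha$ and $4\alpha$. It is stored as active, with step size $\alpha/2$ and radius $5\alpha/2$.

The starting situation now holds with $\alpha/2$ in place of $\alpha$, so the cycle repeats. The unsuccessful poll centers are $6\cdot2^{-j}$, with step sizes $2^{-j}$ and normalized directions $\pm1$. They converge to the interior point $0$, where $f^\circ(0;-1)=-1$. ∎

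## 5. Conclusions

On a compact feasible region, and under either globalization strategy, the existence of a convergent refining subsequence for GLODS comes down to the fact that an entry is deactivated at most once. Under the usual Lipschitz, tangent cone, and density hypotheses, stationarity of the limit follows from one estimate for the function $q$, provided that unsuccessful polls overlook no improving point. An implementation can ensure this at no extra evaluation cost by processing repeated poll points with their stored values.
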